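# A Bag of Tours: a Constant-Factor Formula between the Travelling Salesman and the Cover Time on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential distance of the bag-of-paths framework is half the free energy of a round trip between two nodes. This work studies the free energy of a round trip through an arbitrary set of nodes. It interpolates between the optimal travelling salesman cost and the expected cost for a random walk to cover the set and return. On every connected undirected graph with positive symmetric costs, and at every temperature, it is shown to lie within a universal constant factor of the sum of two explicit functions of the pairwise potential distances: an expected Gaussian capacity and a spanning-tree log-determinant. The extreme temperatures give the minimum spanning tree estimate and the Ding–Lee–Peres theorem. The intermediate ones describe the whole lower tail of the cover-and-return time, up to universal factors in the time and in the exponent. The formula yields a randomized constant-factor approximation in polynomially many arithmetic operations. It also implies that multiplying the affinities by factors in $[1,\Lambda]$ changes the free energy by a factor $O(\Lambda)$. For the potential distance itself, the optimal factor is $\Lambda$.

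## 1. Introduction

### 1.1 General introduction

Françoisse, Kivimäki, Mantrach, Rossi and Saerens [16] introduced the **potential distance** $\Delta^\phi$ in order to describe the global structure of a network when movement is neither optimal nor purely random. It depends on an inverse temperature $\theta$. It tends to the shortest path distance as $\theta\to\infty$, and to half the commute cost as $\theta\to0$.

At each end, a classical theorem turns pairwise distances into global information. The cheapest tour of a set costs between one and two times its minimum spanning tree. The expected time for a random walk to visit the set is given, up to a universal factor, by the maximum of a Gaussian process built from the commute distance [12].

These theorems look unrelated, and neither treats the intermediate temperatures for which the potential distance was designed. This paper proves one formula that holds at all temperatures.

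### 1.2 The bag of tours

Consider a finite connected undirected graph without self-loops, with symmetric affinities $a_{ij}$ and symmetric edge costs $c_{ij}>0$. Fix a set $S$ of at least two nodes and a base node $o\in S$. A **tour** is a path that starts at $o$ and stops the first time it is at $o$ after having visited all of $S$.

Let $\tilde\pi^{\rm ref}(\wp)$ be the likelihood of a path $\wp$ for the random walk with transition probabilities proportional to the affinities. Let $\tilde c(\wp)$ be its total cost. We define the **tour potential**

$$
\Phi_\theta(S)=-\frac1\theta\log\sum_{\text{tours }\wp}\tilde\pi^{\rm ref}(\wp)\,e^{-\theta\tilde c(\wp)}=-\frac1\theta\log\mathbb E\,e^{-\theta\tilde c},
\tag{1}
$$

where $\tilde c$ is the cost of the tour followed by the random walk.

For two nodes, $\Phi_\theta(\{o,j\})=2\Delta^\phi_{oj}$. In general, $\Phi_\theta(S)$ tends to the travelling salesman cost of $S$ as $\theta\to\infty$, and to $\mathbb E\tilde c$ as $\theta\to0$. It is NP-hard to compute. Direct simulation is also ineffective, since exponentially rare tours can dominate the sum.

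### 1.3 Deriving the tour potential from the potential distance

From the kernel $K=(e^{-\theta\Delta^\phi_{xy}})_{x,y\in S}$ we form two numbers. The **capacity term** $\Gamma$ is the expected value of a quadratic program with Gaussian data. The **tree term** $\tau$ is minus the logarithm of a determinant. The main result, Theorem 1, is

$$
\max\{\Gamma/4,\ \tau\}\ \le\ \theta\,\Phi_\theta(S)\ \le\ C_0\Gamma+4\tau ,
$$

where $C_0$ is an absolute constant. Neither term can be omitted.

### 1.4 Contributions and organization of the paper

In the setting of Section 1.2, this work provides:

- a formula for the tour potential, up to a factor independent of the graph, the costs, the set and the temperature;
- matching upper and lower estimates for the lower tail of the tour cost, up to constants in the cost and in the exponent;
- a randomized constant-factor approximation using polynomially many arithmetic operations;
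- the stability of the tour potential under bounded changes of the affinities, and under local rewiring of unweighted graphs of bounded degree with unit costs.

Section 2 gives related work and notation. Section 3 sets up the framework. Section 4 defines $\Gamma$ and $\tau$ and states the main theorem. Section 5 derives properties of the tour potential, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Related work, background, and notation

### 2.1 Related work

The potential distance was defined in [16] and interpreted as a free energy in [20]. It is a symmetrized Green metric [4], and is close to Chebotarev's walk distances [8].

For the *expected* cover time, Matthews' bound [24] is accurate up to a logarithmic factor. Kahn, Kim, Lovász and Vu [19] reduced the factor to $O((\log\log n)^2)$. Ding, Lee and Peres [12] obtained a universal constant through the Gaussian free field, and theirs is the closest earlier result.

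Following Ding [11], Zhai [29] proved exponential concentration of the cover time, using a stochastic domination also found by Lupu [23]. For the lower tail, that inequality reaches only polynomially small probabilities. At the other extreme, covering a simple graph in linear time is exponentially unlikely [3, 14]. Other estimates concern particular geometries, such as the planar torus [10] or paths in $\mathbb Z^3$ [26]. We know of no earlier estimate of the whole lower tail, with universal constants, on general weighted graphs.

Several ideas used below have earlier sources.

- Capacities govern the probability that a lattice free field stays positive [5].
- The equilibrium weights of a kernel $e^{-d}$ appear in the theory of maximum diversity [22].
- Reweighting nodes in a spanning-tree bound goes back to Held and Karp [17].
- Repairing the parities of a spanning tree is due to Christofides [9], and doing so inside a second tree to Jaeger [18].
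- Ding [11] counted Eulerian circuits in the study of cover times.

### 2.2 Background and notation

The graph has $n$ nodes and degree matrix $D=\mathrm{Diag}(d_i)$, with $d_i=\sum_ja_{ij}$. As in [16], let $W$ have entries $a_{ij}e^{-\theta c_{ij}}/d_i$, and let $Z=(I-W)^{-1}$. Then

$$
\Delta^\phi_{ij}=-\frac1{2\theta}\log\frac{z_{ij}z_{ji}}{z_{ii}z_{jj}} .
$$

A matrix is **admissible** if it is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is then entrywise positive. The matrix $M_\theta=D(I-W)$ is admissible, and $K$ is the correlation matrix obtained by normalizing the block $(M_\theta^{-1})_{SS}$.

For an admissible $M$, we write $M_{-o}$ for $M$ with row and column $o$ deleted. We write $M^B=((M^{-1})_{BB})^{-1}$ for its Schur complement onto $B$, which is again admissible. In particular, $K^{-1}$ is admissible.

Operations on vectors are entrywise, and $fMf$ means $\mathrm{Diag}(f)\,M\,\mathrm{Diag}(f)$. A vector $f$ is **superharmonic** if $Mf\ge0$. Superharmonic vectors are nonnegative.

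We use the matrix-tree theorem and five other published results. In the first three, a walk starts at $o$ in a finite connected network and jumps along each edge at a rate equal to its conductance. We let $\ell_t(x)$ be the time it has spent at $x$ when its time at $o$ reaches $t$. The *free field* $\eta$ is the centered Gaussian vector with $\eta_o=0$ and precision matrix $L_{-o}$, where $L$ is the Laplacian.

**(R1) Ray–Knight theorem** [15]. If $\eta$ is independent of the walk, then $\ell_t+\frac12\eta^2$ has the law of $\frac12(\eta+\sqrt{2t})^2$. The walk can therefore be coupled with two free fields $\eta,\eta'$ so that

$$
\ell_t(x)=0\quad\Longrightarrow\quad\sqrt{2t}\le|\eta_x|-\eta'_x .
\tag{2}
$$

**(R2) Domination** ([29, Theorem 3.1]; see also [23]). The vector $\sqrt{2\ell_t}$ is stochastically dominated by $(\eta+\sqrt{2t})_+$.

**(R3) Aldous–Broder theorem** [2, 6]. The edges through which the walk first enters the nodes form a spanning tree. Its probability is proportional to the product of its conductances.

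**(R4) Transport inequality** [28]. For the standard Gaussian measure $\gamma$ and any probability measure $\rho$, one has $W_2(\rho,\gamma)^2\le2\,\mathrm{KL}(\rho\,\|\,\gamma)$.

**(R5) BEST theorem** [27, Section 5.6]. A connected balanced directed multigraph with labelled edges and out-degrees $k_i$ has at least $k_o!\prod_{i\ne o}(k_i-1)!$ Eulerian circuits starting at $o$.

## 3. The basic bag-of-tours framework

### 3.1 Reduction to the kernel

Let $M$ be admissible on a node set containing $S$. Give a step $x\to y$, with $x\ne y$, the weight $|M_{xy}|/M_{xx}$, and give a path the product of the weights of its steps. Let $p(M)$ be the total weight of the tours, and let $F(M)=-\log p(M)$. Thus $F(M_\theta)=\theta\Phi_\theta(S)$.

**Lemma 1.** *The number $p(M)$ depends only on the correlation matrix of $(M^{-1})_{SS}$. In particular, $\theta\Phi_\theta(S)=F(K^{-1})$.*

*Proof.* Let $\chi\sim N(0,M^{-1})$ and $U\subseteq S\setminus\{o\}$. By the Neumann series, the closed paths at $o$ that avoid $U$ have total weight $M_{oo}\mathrm{Var}(\chi_o\mid\chi_U)$. A closed path that visits all of $S$ splits uniquely into a tour and a closed path. Inclusion–exclusion therefore gives

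$$
p(M)=\sum_{U\subseteq S\setminus\{o\}}(-1)^{|U|}\,\frac{\mathrm{Var}(\chi_o\mid\chi_U)}{\mathrm{Var}(\chi_o)} .\qquad\square
$$

### 3.2 An interpretation by killed random walks

For a positive vector $f$, we can write

$$
fMf=L_f+\mathrm{Diag}(\nu),\qquad \nu_x=f_x(Mf)_x ,
\tag{3}
$$

where $L_f$ is the Laplacian of the conductances $\kappa_{xy}=|M_{xy}|f_xf_y$.

If $f$ is superharmonic, then $\nu\ge0$. The **$f$-walk** jumps at rates $\kappa_{xy}$ and is killed at rates $\nu_x$. By Lemma 1, $p(M)$ is the probability that it completes a tour, whichever such $f$ is chosen. Any column of $M^{-1}$ is a possible choice, so $p(M)\le1$.

For every positive $f$, define

$$
\tau(M,f)=\log\frac{\det(fMf)_{-o}}{\det(L_f)_{-o}}
=-\log\det\Big(I-(M_{-o})^{-1}\,\mathrm{Diag}(Mf/f)_{-o}\Big).
\tag{4}
$$

The first expression shows that $\tau(M,fg)=\tau(fMf,g)$. If $Mf$ is supported in a set $B\ni o$, then $M^Bf_B=(Mf)_B$, and the second expression shows that

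$$
\tau(M,f)=\tau(M^B,f_B).
\tag{5}
$$

### 3.3 Capacities

We now work on $S$, with $M=K^{-1}$ and energy $\mathcal E(v)=v^{\rm T}Mv$. For $y\in\mathbb R^S$ and $U\subseteq S$, let $\mu$ maximize $2\mu^{\rm T}y-\mu^{\rm T}K\mu$ among nonnegative vectors supported in $U$. Put $R_Uy=K\mu$.

The optimality conditions say that $R_Uy\ge y$ on $U$, with equality on the support of $\mu$. By convex duality, $R_Uy$ has the least energy among vectors that are at least $y$ on $U$. We write

$$
\mathrm{Cap}(y)=\max_{\mu\ge0}\,\big(2\mu^{\rm T}y-\mu^{\rm T}K\mu\big)=\min_{v\ge y}\mathcal E(v)=\mathcal E(R_Sy).
\tag{6}
$$

The function $\sqrt{\mathrm{Cap}}$ is the energy distance to the negative orthant. It is therefore sublinear, and 1-Lipschitz in the energy norm.

The next lemma is the classical domination principle.

**Lemma 2.** *If $\mu\ge0$, $g$ is superharmonic, and $K\mu\le g$ on the support of $\mu$, then $K\mu\le g$ everywhere.*

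*Proof.* Let $u=(K\mu-g)_+$. The off-diagonal entries of $M$ are nonpositive, so

$$
\mathcal E(u)\le u^{\rm T}M(K\mu-g)=u^{\rm T}\mu-u^{\rm T}Mg\le0.\qquad\square
$$

Hence $R_Uy$ is the *smallest superharmonic vector that is at least $y$ on $U$*. It increases with $U$, and each of its entries is a convex function of $y$.

If $f$ is positive and superharmonic, then $R_Uf$ equals $f$ on $U$ and is harmonic elsewhere. Consequently,

$$
\psi_U=R_Uf/f
\tag{7}
$$

is the probability that the $f$-walk hits $U$, as a function of its starting node.

## 4. Two quantities based on the potential distance

Let $\xi\sim N(0,K)$, and let $h$ be column $o$ of $K$. The vector $\xi^o=\xi-\xi_oh$ vanishes at $o$ and has covariance $K^o=K-hh^{\rm T}$. On $S\setminus\{o\}$, its precision matrix is $(K^{-1})_{-o}$.

### 4.1 A first quantity: the capacity term

The capacity term is

$$
\Gamma=\mathbb E\,\max_{\mu\ge0}\big(2\mu^{\rm T}\xi^o-\mu^{\rm T}K\mu\big)=\mathbb E\,\mathrm{Cap}(\xi^o).
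\tag{8}
$$

It is the mean energy of the cheapest vector lying above the Gaussian field. Intuitively, it is the price of staying long enough in each region to find every node there.

### 4.2 A second quantity: the tree term

Let $\mu^*$ maximize $2\mu^{\rm T}\mathbf 1-\mu^{\rm T}K\mu$ over $\mu\ge0$. The tree term is

$$
\tau=-\log\det\big(I-K^o\,\mathrm{Diag}(\mu^*)\big).
\tag{9}
$$

The vector $f_0=K\mu^*=R_S\mathbf 1$ equals 1 on the support of $\mu^*$. Thus $\tau=\tau(K^{-1},f_0)$, and by (4), $e^{-\tau}$ is a normalized sum over spanning trees. Intuitively, $\tau$ is the price of travelling between regions.

For $S=\{o,j\}$, one finds $\tau=\theta\Delta^\phi_{oj}$ and $\Gamma=\frac12(1-e^{-2\theta\Delta^\phi_{oj}})$.

### 4.3 The main theorem

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every finite connected undirected weighted graph with positive symmetric costs, every $\theta>0$, every set $S$ of at least two nodes and every base node $o\in S$,*

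$$
\max\{\Gamma/4,\ \tau\}\ \le\ \theta\,\Phi_\theta(S)\ \le\ C_0\Gamma+4\tau .
$$

We take $C_0=10^7$ and make no attempt to optimize it. The lower bounds are proved in Appendix A.

The upper bound, proved in Appendix B, is the main part of the work. Since $\theta\Phi_\theta(S)$ may be far smaller than $|S|$, we cannot afford to lose a constant factor of probability at each node. The proof instead selects a skeleton of $O(1+\Gamma)$ nodes. Independent excursions from the skeleton cover the other nodes with probability $e^{-O(1+\Gamma)}$. Two spanning trees of the skeleton then join these excursions into a single tour.

### 4.4 Computation of the estimate

> **Algorithm 1.** Estimating the tour potential.
>
> 1. Compute $Z=(I-W)^{-1}$, then $K$ and $K^o$.
> 2. Compute $\mu^*$, then $\tau$ from (9).
> 3. Let $\hat\Gamma$ be the average of $\mathrm{Cap}(\xi^o)$ over a sufficiently large constant number of independent samples.
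> 4. Return $(\hat\Gamma+\tau)/\theta$.

**Corollary 1.** *With probability at least $2/3$, Algorithm 1 returns $\Phi_\theta(S)$ up to an absolute constant factor. It uses $O(n^3+|S|^4)$ real arithmetic operations, counting elementary functions and Gaussian samples at unit cost.*

*Proof.* Each program (6) is a linear complementarity problem with the M-matrix $K^{-1}$. It can be solved with at most $|S|$ linear solves [7].

The function $\sqrt{\mathrm{Cap}(y)}+\sqrt{\mathrm{Cap}(-y)}$ is a seminorm. The equivalence of Gaussian moments [21, Corollary 3.2] therefore gives $\mathbb E\,\mathrm{Cap}(\xi^o)^2=O(\Gamma^2)$. Chebyshev's inequality and Theorem 1 complete the proof. $\square$

Arbitrarily good approximation is NP-hard. On a complete graph with unit affinities and costs in $\{1,2\}$, the tour potential of the whole node set is within a factor $1+(\log n)/\theta$ of the optimal tour cost. The latter is APX-hard [25].

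## 5. Some properties of the tour potential

### 5.1 The two limiting cases

The following facts are checked in Appendix D.

- **As $\theta\to\infty$, the formula becomes the spanning tree estimate.** The ratio $\Gamma/\theta$ tends to 0. The ratio $\tau/\theta$ tends to the cost of a minimum spanning tree of $S$ for the shortest path distance.
- **As $\theta\to0$, it becomes the Ding–Lee–Peres estimate.** Here $\tau=O(\Gamma)$, and $\Gamma/\theta$ tends to $\big(\sum_{i,j}a_{ij}c_{ij}\big)\,\mathbb E(\max_S\eta)^2$, where $\eta$ is the free field of the graph.
- **Both terms are needed.** Neither $\Gamma$ nor $\tau$ alone is always within a constant factor of $\theta\Phi_\theta(S)$.

### 5.2 The lower tail of the tour cost

The sum $\Gamma+\tau$ is continuous in $\theta$. By Theorem 1, it tends to 0 as $\theta\to0$ and to infinity as $\theta\to\infty$.

**Corollary 2.** *In the setting of Theorem 1, let $k\ge1$. Choose $\theta$ so that $\Gamma+\tau=k$, and put $t_k=k/\theta$. Then*

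$$
\mathbb P(\tilde c\le t_k/10)\le e^{-k/10},\qquad
\mathbb P(\tilde c\le 2C_0t_k)\ge e^{-2C_0k}.
$$

*Proof.* Theorem 1 gives $e^{-C_0k}\le\mathbb Ee^{-\theta\tilde c}\le e^{-k/5}$. The first claim is Markov's inequality. The second follows from $\mathbb Ee^{-\theta\tilde c}\le\mathbb P(\tilde c\le2C_0t_k)+e^{-2C_0k}$. $\square$

With unit costs, $\tilde c$ is the cover-and-return time. On an unweighted graph, the time $T_{\rm cov}$ needed to cover $S$ without returning satisfies, for integer $t$,

$$
\mathbb P(\tilde c\le t)\le\mathbb P(T_{\rm cov}\le t)\le n\,\mathbb P(\tilde c\le2t)^{1/2}.
$$

Indeed, reversibility gives $\mathbb P(\tilde c\le2t)\ge\sum_y\mathbb P(T_{\rm cov}\le t,X_t=y)^2\,d_o/d_y$, and Cauchy–Schwarz applies. On such graphs, Corollary 2 therefore also holds for $T_{\rm cov}$, with other constants, when $k\ge40\log n$.

### 5.3 Stability

At $\theta=0$, Rayleigh's principle shows that the commute distance is stable under bounded changes of the affinities. At $\theta>0$, comparing paths one by one does not give this, since the likelihood of a path can change exponentially in its length. Stability nevertheless holds.

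**Theorem 2.** *Consider two connected undirected graphs on the same nodes, with positive symmetric costs. Primes refer to the second graph. The following statements hold for all $\theta>0$, $S$ and $o$.*

*(a) Suppose that the costs agree and that $a_{ij}\le a'_{ij}\le\Lambda a_{ij}$ for all $i,j$. Then $\Phi_\theta(S)$ and $\Phi'_\theta(S)$ are within a factor $(4C_0+4)\Lambda$ of each other. Moreover,*

$$
\Lambda^{-1}\Delta^\phi_{ij}\le\Delta'^{\phi}_{ij}\le\Lambda\,\Delta^\phi_{ij}\qquad\text{for all }i,j,
$$

*and the factor $\Lambda$ here is optimal.*

*(b) Suppose that both graphs are unweighted, with unit costs and degrees at most $d$. Suppose also that the ends of each edge of either graph are within $r$ steps in the other. Then $\Phi_\theta(S)$ and $\Phi'_\theta(S)$ are within a factor $C(d,r)$ of each other.*

The proof is in Appendix C. The two-node statement is in the spirit of Agmon's decay estimates [1]. By contrast, mixing times are not stable under bounded changes of the affinities [13].

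The lower tail is stable as well. Let $C$ be the factor given by Theorem 2 for the tour potential, and let $k\ge1$. Taking $\theta=k/t$ and arguing as in Corollary 2 gives

$$
\mathbb P(\tilde c\le t)\ge e^{-k}\quad\Longrightarrow\quad\mathbb P'(\tilde c\le4Ct)\ge e^{-4Ck}.
$$

## 6. Conclusion and further work

On undirected graphs, two computable functions of the potential distance give the free energy of visiting any set of nodes and returning, up to a universal factor. The spanning tree estimate for optimal tours and the Gaussian estimate for random tours are the two ends of this formula.

Three questions remain. The constant $C_0$ is certainly far from optimal. Algorithm 1 is randomized, and a deterministic estimate of $\Gamma$ would be of interest. Finally, the proofs use both reversibility and the return to the base node, so directed graphs and open tours on general weighted graphs are not treated.

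# Appendix

In Appendices A and B we work on $S$ with $M=K^{-1}$, unless stated otherwise. We write $p=p(M)$, $F=F(M)$ and $\tau(f)=\tau(M,f)$.

## A. Proof of the lower bounds

### A.1 The tree term

**Lemma 3.** *Let $M$ be admissible on any node set containing $S$. Let $f>0$ be such that $Mf$ is nonnegative and supported in $S$. Then $F(M)\ge\tau(M,f)$.*

*Proof.* By Lemma 1 and (5), we may assume that the node set is $S$. We may also assume $\nu_o>0$, by adding a small multiple of column $o$ of $M^{-1}$ to $f$ and using continuity.

Add a node $\partial$, joined to each $x$ by the conductance $\nu_x$, and run the walk of the enlarged network from $o$. Until it reaches $\partial$, it is the $f$-walk. The probability that it completes a tour before reaching $\partial$, and later first enters $\partial$ from $o$, is

$$
p\,\nu_o\,[(fMf)^{-1}]_{oo}=p\,\nu_o\,\frac{\det(fMf)_{-o}}{\det(fMf)} .
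$$

On this event, the first-entrance tree consists of a spanning tree of $S$ and the edge $o\partial$. By (R3) and the matrix-tree theorem, such trees have total probability $\nu_o\det(L_f)_{-o}/\det(fMf)$. Comparing the two probabilities gives $p\le e^{-\tau(M,f)}$. $\square$

Taking $f=f_0$ proves $F\ge\tau$.

### A.2 The capacity term

Since $Mh=e_o$ and $h_o=1$, the $h$-walk is killed only at $o$, at rate 1. It is thus the unkilled walk, stopped when its time at $o$ reaches an independent exponential variable. Hence

$$
p=\int_0^\infty e^{-t}\,\mathbb P\big(\ell_t(x)>0\text{ for all }x\big)\,dt .
\tag{10}
$$

The free field of this network is $\xi^o/h$. Let $Y=\max_x\xi^o_x/h_x\ge0$. By (R2) and the symmetry of the field, $p\le\mathbb Ee^{-Y^2/2}$.

Put $X=\mathrm{Cap}(\xi^o)^{1/2}$. Since $Yh\ge\xi^o$ and $\mathcal E(h)=1$, we have $X\le Y$. Therefore $F\ge-\log\mathbb Ee^{-X^2/2}$.

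For the energy inner product, the law $\gamma$ of $\xi$ is standard Gaussian and $\xi\mapsto\xi^o$ is an orthogonal projection. So $X$ is a 1-Lipschitz function of $\xi$. Let $\rho$ be the probability measure proportional to $e^{-X^2/2}\gamma$. By (R4),

$$
-\log\mathbb Ee^{-X^2/2}=\tfrac12\mathbb E_\rho X^2+\mathrm{KL}(\rho\,\|\,\gamma)
\ge\tfrac14\Big((\mathbb E_\rho X^2)^{1/2}+W_2(\rho,\gamma)\Big)^2\ge\tfrac14\mathbb E_\gamma X^2 .
$$

This proves $F\ge\Gamma/4$.

## B. Proof of the upper bound

### B.1 The case $\Gamma\le1/16$

Testing (6) on a single node gives $\mathrm{Cap}(y)\ge(y_x)_+^2$. Hence $\Gamma\ge(1-h_x^2)/2$ for each $x$, and

$$
\mathrm{Cap}(\xi^o)\le Y^2\le\mathrm{Cap}(\xi^o)\big/\min_xh_x^2 .
\tag{11}
$$

When $\Gamma\le1/16$, this gives $\mathbb EY^2\le8\Gamma/7$.

Suppose that $\ell_t$ vanishes somewhere. By (2), one of $\max\eta$, $\max(-\eta)$ and $\max(-\eta')$ is at least $\sqrt{t/2}$. Each has the law of $Y$. So (10) yields

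$$
1-p\le3\int_0^\infty\mathbb P(2Y^2\ge t)\,dt=6\,\mathbb EY^2\le\tfrac{48}7\Gamma\le\tfrac37 .
$$

Thus $F\le(1-p)/p\le12\Gamma$. In the rest of this appendix, $\Gamma>1/16$.

### B.2 Construction of a skeleton

Let $m=\mathbb E\,R_S\xi$. This vector is superharmonic, and $m_x\ge\mathbb E(\xi_x)_+=1/\sqrt{2\pi}$. By Jensen's inequality and the sublinearity of $\sqrt{\mathrm{Cap}}$,

$$
\mathcal E(m)\le\mathbb E\,\mathrm{Cap}(\xi)\le2\Gamma+2\,\mathbb E(\xi_o)_+^2=2\Gamma+1\le18\Gamma .
\tag{12}
$$

**Lemma 4.** *There are a set $B$ with $o\in B\subseteq S$ and a superharmonic vector $f$, with $Mf$ supported in $B$, such that*

$$
f\ge5m\ge1,\qquad\mathcal E(f)\le1800\,\Gamma,\qquad\sigma:=\sum_{i\in B}M^B_{ii}f_i^2\le5\,\mathcal E(f).
$$

*Proof.* Let $g=10m$ and start from $B=\{o\}$. As long as some node $x$ has $R_Bg(x)<g_x/2$, add it to $B$. We follow the two quantities

$$
e(B)=\mathcal E(R_Bg)=g_B^{\rm T}M^Bg_B,\qquad\sigma(B)=\sum_{i\in B}M^B_{ii}g_i^2 .
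$$

Initially both equal $g_o^2$.

Consider one step, with $B'=B\cup\{x\}$ and $H=M^{B'}$. Then $M^B$ is a Schur complement of $H$, and $R_Bg(x)=\sum_{i\in B}|H_{xi}|g_i/H_{xx}$. Completing the square gives

$$
e(B')-e(B)=H_{xx}\big(g_x-R_Bg(x)\big)^2\ge\tfrac14H_{xx}g_x^2 .
$$

On the other hand,

$$
\sigma(B')-\sigma(B)=H_{xx}g_x^2+\sum_{i\in B}\frac{(H_{xi}g_i)^2}{H_{xx}}
\le H_{xx}\big(g_x^2+R_Bg(x)^2\big)\le\tfrac54H_{xx}g_x^2 .
$$

Hence $\sigma(B)\le5e(B)$ throughout.

When the procedure stops, put $f=R_Bg$. Then $f=g$ on $B$, $f\ge g/2$ everywhere, and $\mathcal E(f)\le\mathcal E(g)\le1800\,\Gamma$ by (12). $\square$

From now on we use the $f$-walk, which is killed only on $B$.

An **excursion** is a path $x_0,\dots,x_k$, with $k\ge1$, whose ends are in $B$ and whose other nodes are not. Give it the mass

$$
\kappa_{x_0x_1}\prod_{l=1}^{k-1}\frac{\kappa_{x_lx_{l+1}}}{\sum_y\kappa_{x_ly}} .
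$$

This mass is invariant under reversal. Let $Q_{ij}$ be the resulting measure on excursions from $i$ to $j$, and let $Q_i=\sum_{j\in B}Q_{ij}$. While at $i$, the walk starts excursions at rate $Q_i$.

For $i\ne j$, let $\beta_{ij}=\beta_{ji}$ be the total mass of $Q_{ij}$. The Schur complement $f_BM^Bf_B$ of $fMf$ has off-diagonal entries $-\beta_{ij}$ and row sums $\nu_i$. Its diagonal entries are therefore

$$
\lambda_i=\nu_i+\sum_{j\ne i}\beta_{ij}=M^B_{ii}f_i^2\ge1,\qquad\text{with}\quad\sum_{i\in B}\lambda_i=\sigma .
\tag{13}
$$

The inequality uses $M^B_{ii}\ge1/K_{ii}=1$.

### B.3 Covering by independent excursions

A **round** is a Poisson collection of excursions with intensity $\sum_{i\in B}Q_i$. We first show that a round halves, on average, the probability (7) of hitting the uncovered set.

**Lemma 5.** *Let $U\subseteq S\setminus B$, and let $U'$ be the set of nodes of $U$ missed by a round. Then $\mathbb E\,\psi_{U'}\le\frac12\psi_U$ at every node.*

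*Proof.* Contract $B$ to one node and remove the killing. A round visits the same nodes, in law, as the walk of this network run until its time at the contracted node is 1. The free field is $\zeta/f$, where $\zeta$ has the law of $\xi-\mathbb E[\xi\mid\xi_B]$.

By (2), there is a coupling with two copies $\zeta,\zeta'$ such that, on $U'$,

$$
\sqrt2\,f\le|\zeta|-\zeta'\le R_U\zeta+R_U(-\zeta)+R_U(-\zeta').
$$

The right-hand side is superharmonic, so it dominates $\sqrt2\,R_{U'}f$ everywhere. The field $\xi$ is $\zeta$ plus an independent centered vector. By convexity,

$$
\sqrt2\;\mathbb E\,R_{U'}f\le3\,\mathbb E\,R_U\zeta\le3\,\mathbb E\,R_U\xi .
$$

Now $\mathbb ER_U\xi=K\bar\mu$ for some $\bar\mu\ge0$ supported in $U$. On $U$, this vector is at most $m\le f/5=R_Uf/5$. Lemma 2 gives $\mathbb ER_U\xi\le R_Uf/5$ everywhere. Since $3/(5\sqrt2)<1/2$, the lemma follows. $\square$

Covering every node may take many rounds. The next lemma shows that the late rounds are needed only in a few places.

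**Lemma 6.** *There are deterministic numbers $s_i\ge1$, with $\sum_i\lambda_is_i^2\le92\sigma$, such that a Poisson collection of intensity $\sum_is_iQ_i$ covers $S\setminus B$ with probability at least $2^{-15\sigma}$.*

*Proof.* Run independent rounds, and let $U_r$ be the part of $S\setminus B$ left uncovered after $r$ rounds. Lemma 5 gives $\mathbb E\psi_{U_r}\le2^{-r}$. In particular, $U_r$ is almost surely eventually empty.

Give each $i\in B$ a number $n_i=\lceil\lambda_i\rceil$ of *slots*. By (13), the total number $\bar n$ of slots is at most $2\sigma$. Realize each round by letting every slot of $i$ emit an independent Poisson collection of intensity $Q_i/n_i$.

For $U\subseteq S\setminus B$, let $q_i$ be the $Q_i$-mass of the excursions that meet $U$. At $i$, these excursions compete with killing and with the other excursions to $B\setminus\{i\}$, whose total rate is at most $\lambda_i$. Thus $\psi_U(i)\ge q_i/(q_i+\lambda_i)$. In one round, a slot of $i$ therefore meets $U$ with probability at most

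$$
\min\{1,\ q_i/\lambda_i\}\le2\psi_U(i).
$$

Call a slot *useful* in round $r$ if it meets $U_{r-1}$. This has probability at most $2^{2-r}$. Let $k_\alpha$ be the last round in which slot $\alpha$ is useful, or 1 if there is none. Then

$$
\mathbb Ek_\alpha^2\le1+\sum_{r\ge2}r^22^{2-r}=23 .
$$

With probability at least $1/2$, we have $\sum_\alpha k_\alpha^2\le46\bar n$, and hence $\sum_\alpha k_\alpha\le7\bar n$. At most $2^{7\bar n}$ positive integer vectors satisfy the last inequality. So some fixed vector $k^*$, with $\sum_\alpha(k^*_\alpha)^2\le46\bar n$, occurs with probability at least $2^{-7\bar n-1}\ge2^{-15\sigma}$.

Consider the collection formed by the first $k^*_\alpha$ emissions of each slot $\alpha$. It covers $S\setminus B$ whenever $k=k^*$. Unconditionally, it is Poisson with intensity $\sum_is_iQ_i$, where $s_i$ is the average of $k^*_\alpha$ over the slots of $i$. Finally,

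$$
\sum_i\lambda_is_i^2\le\sum_in_is_i^2\le\sum_\alpha(k_\alpha^*)^2\le92\sigma.\qquad\square
$$

### B.4 Joining the excursions into one tour

**Lemma 7.** $F\le747\sigma+2\tau(f)$.

*Proof.* We describe a multigraph on $B$ by its multiplicities $N=(N_e)$, indexed by the pairs $e=\{i,j\}$ with $\beta_e>0$. We write $N!=\prod_eN_e!$ and $w^N=\prod_ew_e^{N_e}$.

Sample $N_e$ independent excursions with law $Q_{ij}/\beta_{ij}$ for each $e=\{i,j\}$. Add an independent Poisson collection of intensity $\sum_is_iQ_{ii}$. Let $P(N)$ be the probability that all these excursions cover $S\setminus B$. It increases with $N$, and by reversibility it does not depend on the directions of the excursions. With $w'_e=(s_i+s_j)\beta_e$, Lemma 6 implies

$$
\sum_NP(N)\frac{(w')^N}{N!}\ge2^{-15\sigma}.
\tag{14}
$$

*Step 1: from multigraphs to tours.* Observed on $B$, the $f$-walk jumps at rates $\beta_{ij}$ and is killed at rates $\nu_i$. Given this observed chain, its jumps are independent excursions with laws $Q_{ij}/\beta_{ij}$. The excursions from $i$ to $i$ are Poisson, with intensity $Q_{ii}$ times the time spent at $i$.

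Put $u_i=4s_i^2$, and stop the observed chain when its time at $o$ reaches $u_o$. Let $\omega$ be a closed path from $o$ through all of $B$, with multigraph $N$ and with $k_i$ departures from $i$. Consider the event that the chain survives until it is stopped, follows $\omega$, and spends time at least $u_i$ at each $i$. Its probability is

$$
\beta^N\,\frac{u_o^{k_o}e^{-\lambda_ou_o}}{k_o!}\prod_{i\ne o}\int_{u_i}^\infty\frac{t^{k_i-1}e^{-\lambda_it}}{(k_i-1)!}\,dt
\ \ge\ \frac{e^{-736\sigma}\,w^N}{k_o!\prod_{i\ne o}(k_i-1)!},
$$

where $w_e=4s_is_j\beta_e$. For the inequality, restrict each integral to $[u_i,2u_i]$, and use $\beta^N\prod_iu_i^{k_i}=w^N$ and $2\sum_i\lambda_iu_i\le736\sigma$.

These events are disjoint for different $\omega$. Since $u_i\ge s_i$, each of them yields a completed tour with conditional probability at least $P(N)$.

Call $N$ *Eulerian* if it connects $B$ and all its degrees are even. Such an $N$ has a balanced orientation. By (R5), it is the multigraph of at least $k_o!\prod_{i\ne o}(k_i-1)!\,/N!$ paths $\omega$. Therefore

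$$
p\ge e^{-736\sigma}\sum_{N\text{ Eulerian}}P(N)\frac{w^N}{N!}.
\tag{15}
$$

*Step 2: connectivity and parity.* Let $\mathcal T=\sum_T\beta^T$, the sum being over the spanning trees of $B$.

Fix a set $O\subseteq B$ of even size. Every spanning tree contains an edge set $J$ whose odd-degree nodes are exactly $O$. Splitting each tree into $J$ and its complement gives

$$
\mathcal T\le\Big(\sum_{J:\ \mathrm{odd}(J)=O}\beta^J\Big)\prod_e(1+\beta_e)\le e^{\sigma/2}\sum_{J:\ \mathrm{odd}(J)=O}\beta^J .
\tag{16}
$$

Because $s_i\ge1$, we have $w_e\ge w'_e+\beta_e+\beta_e$. Insert this into (15) and expand by the multinomial theorem. Keep only the terms $N=N'+T+J$ in which $T$ is a spanning tree and $J$ is an edge set with the same odd-degree nodes as $N'+T$. Each such $N$ is Eulerian and satisfies $P(N)\ge P(N')$. By (14) and (16),

$$
p\ge e^{-736\sigma}\cdot2^{-15\sigma}\cdot\mathcal T\cdot e^{-\sigma/2}\mathcal T\ge e^{-747\sigma}\,\mathcal T^2 .
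$$

*Step 3: the tree sum.* By (4), (5) and the matrix-tree theorem,

$$
\mathcal T=e^{-\tau(f)}\det(f_BM^Bf_B)_{-o}.
$$

The inverse of $(M^B)_{-o}$ is a principal block of $K^o$, whose diagonal entries are at most 1. Hadamard's inequality and $f\ge1$ then give $\mathcal T\ge e^{-\tau(f)}$.

When $B=\{o\}$, all three steps hold with empty products and $\mathcal T=1$. $\square$

### B.5 Replacing $f$ by $f_0$

**Lemma 8.** *Every superharmonic $f\ge1$ satisfies $\tau(f)\le2\tau+3\,\mathcal E(f)$.*

*Proof.* Since $f_0$ is the smallest superharmonic vector above $\mathbf 1$, we can write $f=f_0v$ with $v\ge1$.

By (4) and the matrix-tree theorem, $e^{-\tau(g)}$ is a sum of Laurent monomials in the entries of $g$, with positive coefficients. Cauchy–Schwarz therefore gives

$$
\tau(f_0v)+\tau(f_0/v)\le2\tau(f_0)=2\tau .
$$

It remains to prove that $-\tau(f_0/v)\le3\,\mathcal E(f)$.

Let $H=f_0Mf_0$, with conductances $\kappa$ and killing rates $\nu\ge0$ as in (3). For a positive vector $g$, put

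$$
V_g(x)=\frac{(Hg)_x}{g_x}=\nu_x+\sum_y\kappa_{xy}\Big(1-\frac{g_y}{g_x}\Big).
$$

Using $v\ge1$ and $Hv\ge0$, we get

$$
-V_{1/v}(x)=V_v(x)-2\nu_x+\sum_y\kappa_{xy}\frac{(v_x-v_y)^2}{v_xv_y}
\le v_x(Hv)_x+\sum_y\kappa_{xy}(v_x-v_y)^2 .
$$

The right-hand side is nonnegative. Its sum over $x$ is at most $3v^{\rm T}Hv=3\,\mathcal E(f)$.

The matrix in the second expression of (4) is a product of two positive definite matrices, so its eigenvalues are positive. Applying $\log t\le t-1$ to them gives

$$
-\tau(f_0/v)=-\tau(H,1/v)\le-\sum_{x\ne o}\frac{K^o_{xx}}{f_0(x)^2}\,V_{1/v}(x)\le3\,\mathcal E(f),
$$

because $0\le K^o_{xx}/f_0(x)^2\le1$. $\square$

Lemmas 4, 7 and 8 now give

$$
F\le747\cdot5\,\mathcal E(f)+6\,\mathcal E(f)+4\tau\le3741\cdot1800\,\Gamma+4\tau\le10^7\,\Gamma+4\tau .
$$

This completes the proof of Theorem 1. $\blacksquare$

## C. Proof of the stability property

**Lemma 9.** *Let $M_1$ and $M_2$ be admissible, with the same off-diagonal entries. If $M_2\preceq\Lambda M_1$ with $\Lambda\ge1$, then $F(M_2)\le\Lambda F(M_1)$.*

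*Proof.* Let $0<\alpha<1/\Lambda$. The matrix $M_3=(M_1-\alpha M_2)/(1-\alpha)$ is admissible and has the same off-diagonal entries. By the arithmetic–geometric mean inequality,

$$
(M_1)_{xx}\ge(M_2)_{xx}^\alpha\,(M_3)_{xx}^{1-\alpha}.
$$

Hölder's inequality over the tours then gives $p(M_1)\le p(M_2)^\alpha p(M_3)^{1-\alpha}\le p(M_2)^\alpha$. Let $\alpha\to1/\Lambda$. $\square$

**Lemma 10.** *Let $M$ and $M'$ be admissible on the same node set, with $M\preceq M'\preceq\Lambda M$. Suppose that $L'_f\preceq\Lambda L_f$ for every positive $f$ with $Mf\ge0$. Then*

$$
\Gamma(M)\le4\Lambda F(M')\qquad\text{and}\qquad\tau(M,f)\le\Lambda F(M'),
$$

*the latter for every such $f$ with $Mf$ supported in $S$.*

*Proof.* Undoing the normalization of the kernel, we have

$$
\Gamma(M)=\mathbb E\max_\mu\big(2\mu^{\rm T}\chi-\mu^{\rm T}M^{-1}\mu\big).
$$

Here $\mu\ge0$ is supported in $S$, and the centered Gaussian vector $\chi$ vanishes at $o$ and has covariance $(M_{-o})^{-1}$ elsewhere.

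The hypotheses give $(M')^{-1}\preceq M^{-1}$ and $(M'_{-o})^{-1}\succeq\Lambda^{-1}(M_{-o})^{-1}$. The maximum is convex and homogeneous of degree two in $\chi$. Jensen's inequality thus yields $\Gamma(M')\ge\Gamma(M)/\Lambda$, and Appendix A.2 gives the first claim.

For the second, write $fMf=L_f+\mathrm{Diag}(\nu)$ and define

$$
M''=L'_f+\Lambda\,\mathrm{Diag}(\nu).
$$

This matrix is admissible and has the same off-diagonal entries as $fM'f$. Moreover, $M''\preceq\Lambda\,fMf\preceq\Lambda\,fM'f$. Lemmas 1, 9 and 3 give

$$
\Lambda F(M')\ge F(M'')\ge\tau(M'',\mathbf 1).
$$

Finally, let $E=\mathrm{Diag}(\sqrt\nu)_{-o}$. Since $L'_f\preceq\Lambda L_f$,

$$
\tau(M'',\mathbf 1)=\log\det\big(I+\Lambda E\,((L'_f)_{-o})^{-1}E\big)\ge\log\det\big(I+E\,((L_f)_{-o})^{-1}E\big)=\tau(M,f).\qquad\square
$$

After rescaling and harmonic extension, every positive superharmonic vector for $K^{-1}$ gives an $f$ as in Lemma 10, with the same value of $\tau$ by (5). Taking $f_0$ and applying Theorem 1, we obtain

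$$
F(M)\le(4C_0+4)\,\Lambda\,F(M').
\tag{17}
$$

*Proof of Theorem 2(a).* We have

$$
v^{\rm T}M_\theta v=\sum_{\text{edges }\{i,j\}}a_{ij}\big(v_i^2+v_j^2-2e^{-\theta c_{ij}}v_iv_j\big),
$$

and every summand is nonnegative. So $M_\theta\preceq M'_\theta\preceq\Lambda M_\theta$. The inequality $L'_f\preceq\Lambda L_f$ holds edge by edge, and (17) applies. For the opposite direction, use $a'\le\Lambda a\le\Lambda a'$ and the fact that $a$ and $\Lambda a$ define the same walk.

For $S=\{o,j\}$, take instead of $f_0$ the column $j$ of $K$. Formula (4) gives

$$
\tau(f)=-\log(1-K^o_{jj})=2\theta\Delta^\phi_{oj}=F(M_\theta).
$$

Lemma 10 then reads $\Delta^\phi_{oj}\le\Lambda\Delta'^\phi_{oj}$. The opposite direction follows in the same way.

For optimality, take a pendant edge in a large unweighted graph with unit costs, and multiply all other affinities by $\Lambda$. The commute time across that edge is the sum of the degrees, so it grows by a factor arbitrarily close to $\Lambda$. Now let $\theta\to0$. $\square$

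*Proof of Theorem 2(b).* For $\theta\ge1$, the tour potential lies between the optimal tour length and $1+\log d$ times that length. The optimal lengths in the two graphs are within a factor $r$, so the claim holds.

Let $\theta\le1$. Then $e^\theta M_\theta=L+(e^\theta-1)D$, where $L$ is the graph Laplacian. Replace each edge of one graph by a path of at most $r$ steps in the other. Each edge is used by at most $C(d,r)$ of these paths. By Cauchy–Schwarz, $L$ and $L'$ are comparable as quadratic forms, and hence so are $M_\theta$ and $M'_\theta$.

If $f>0$ and $M_\theta f\ge0$, then $f_y\le e\,d\,f_x$ for all neighbours $x,y$ in the first graph. So $f$ varies by a factor at most $(ed)^r$ along each replacing path in that graph. The same argument then gives $L'_f\preceq C(d,r)L_f$.

After multiplying $M'_\theta$ by a constant, which does not change $F$, we can apply (17). The opposite direction follows by symmetry. $\square$

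## D. Asymptotic results

**The limit $\theta\to\infty$.** We always have $\Gamma\le\mathbb E\,\mathcal E(\xi^o)=|S|-1$, so $\Gamma/\theta\to0$. Since $K\to I$, we have $f_0=\mathbf 1$ for large $\theta$, and

$$
e^{-\tau}=(1+o(1))\sum_T\prod_{\{x,y\}\in T}|(K^{-1})_{xy}| ,
$$

where $T$ ranges over the spanning trees of $S$.

The matrix $K^{-1}$ is a bounded diagonal rescaling of $M_\theta^S$. Hence $-\theta^{-1}\log|(K^{-1})_{xy}|$ tends to the least cost of a path from $x$ to $y$ with no interior node in $S$. These costs give the same minimum spanning tree cost as the shortest path distance, which is therefore the limit of $\tau/\theta$. In particular, $\Gamma$ alone does not suffice.

**The limit $\theta\to0$.** The matrix $M_\theta$ tends to the graph Laplacian. First-order perturbation of the simple eigenvalue 0 gives

$$
\theta\,(M_\theta^{-1})_{xy}\to\Big(\sum_{i,j}a_{ij}c_{ij}\Big)^{-1}.
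$$

Thus $h\to\mathbf 1$, and the covariance of $\xi^o/\sqrt\theta$ tends to $\sum_{i,j}a_{ij}c_{ij}$ times that of $\eta$ on $S$. The limit of $\Gamma/\theta$ now follows from (11). For small $\theta$, Appendices A.1 and B.1 give $\tau\le F\le12\Gamma$.

In this limit, $\sum_x\mu^*_x\to1$ and

$$
\tau\le(1+o(1))\,\mathrm{tr}\big(K^o\mathrm{Diag}(\mu^*)\big)\le(1+o(1))\,2\theta\max_x\Delta^\phi_{ox}.
$$

So $\tau/\theta$ is asymptotically at most the largest commute cost. On the unweighted complete graph with unit costs this is $2(n-1)$, whereas the expected cost of a tour of all nodes has order $n\log n$. Hence $\tau$ alone does not suffice either.
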